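\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{The Optimal Rate of Stable Approximation by One-Hidden-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Constructive proofs of universality produce networks whose hidden weights are fixed in advance and whose output weights are read off from samples of the target. Such networks are stable: perturbing the target by $\varepsilon$ in the uniform norm moves them by $O(\varepsilon)$. This paper determines how accurate a stable method with one hidden layer can be when every weight may be trained and no weight is bounded. The answer depends on the activation function through one number, its order $r$. The order is $2$ for ReLU, $q+1$ for the $q$th power of ReLU, and $\infty$ for sigmoid, softplus, ELU, GELU, SiLU and Mish. We prove that {\em for $C^s$ targets in $n\ge2$ variables, $0<s<nr+1$, the best stable method with $N$ neurons has uniform error of exact order $N^{-s/(n+1/r)}$.} This has several consequences. First, an explicit quadrature with predetermined hidden weights attains this order, so no stable training procedure, deterministic or randomized, converges faster. Second, stability costs ReLU exactly half a dimension, and a method that reaches the unconstrained rate $N^{-s/n}$ must amplify some perturbation by a factor of order at least $N^{1/(3n)}$. Third, under stability the smooth activations are strictly better than ReLU, even for targets that are only Lipschitz.
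\end{abstract}

\begin{highlights}
\item One formula gives the optimal stable rate for all continuous activation functions in common use, with no logarithmic gap.
\item The lower bound allows trained hidden weights of any size and in any position.
\item The upper bound is linear, uses only samples, and has predetermined hidden weights.
\item Shallow ReLU approximation cannot be both stable and rate-optimal in the uniform norm.
\end{highlights}

\end{frontmatter}

\section{Introduction}

An artificial neuron forms a weighted sum of its inputs and passes the result through an activation function $\sigma$. {\em Which functions can one layer of such units reproduce?} Cybenko \cite{Cyb} showed that sigmoidal units approximate every continuous function on a cube, and \cite{LLPS} extended this to every continuous $\sigma$ that is not a polynomial; see \cite{Pin} for a survey. These theorems assert that a good network exists. They do not supply a usable rule for passing from the target to the network.

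Such rules are the subject of the constructive literature. Cardaliaguet and Euvrard \cite{CE} built bell-shaped functions from neurons and combined their translates with samples of the target. Related constructions appear in \cite{MM,CS}. Bui-Thanh \cite{BT} unified this approach by observing that a finite difference of almost any practical activation function generates an approximate identity, so that a quadrature of the convolution is a network. Its hidden weights are predetermined, and noise in the samples is amplified by a bounded factor. In several variables, however, the bells of \cite{BT} are $n$-fold compositions, so the networks are no longer shallow. That work closes by asking in what sense one activation function is better than another.

Rates of convergence have not, so far, distinguished activation functions on targets of low smoothness. For $C^s$ targets in $n$ variables, Mhaskar \cite{Mh} obtained the uniform error $O(N^{-s/n})$ with $N$ smooth neurons. For powers of ReLU, the same order holds in $L^2$ with predetermined hidden weights \cite{Pet,LMX}. Related results for analytic activations and for $L^p$ are in \cite{LiMX,HT}, and $L^2$ lower bounds for separated hidden weights are in \cite{YLMX}. In the uniform norm, Yang and Zhou \cite{YZ}, building on \cite{Bach,Sie}, proved the order $N^{-s/n}$ for the $q$th power of ReLU when $s<(n+2q+1)/2$. Their networks come from a sparsification argument that is carried out separately for each target. {\em Can this accuracy be achieved by a rule that is insensitive to small errors in the target?}

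General lower bounds do not answer this question. A continuous choice of $O(N)$ parameters cannot beat $N^{-s/n}$ \cite{DHM}. Best approximations by networks cannot in general be selected continuously \cite{KKV}, but this says nothing about rates. Lipschitz stability was proposed in \cite{CDPW} as the numerically relevant requirement, and it is discussed for networks in \cite{DHP}. The stable widths of \cite{CDPW} range over all parametric families, and on H\"older classes they again give $N^{-s/n}$. We know of no published result showing that stability forces trained shallow networks below this order. A conflict of this kind is known in a different setting, the recovery of analytic functions from equispaced samples \cite{PTK}.

Our objective is to find the optimal stable rate. We show that {\em it is exactly $N^{-s/(n+1/r)}$, where $r$ is the order of the activation function} (Theorem~\ref{thm:main}). The contributions are: i) a stable linear construction with one hidden layer that attains this rate; ii) two inequalities for piecewise polynomial networks that assume nothing about the size or separation of the weights; iii) a lower bound for the number of neurons in a one-hidden-layer approximate identity; and iv) a reduction showing that every accurate stable method, however nonlinear, generates such an approximate identity through its derivative.

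Several ideas have classical sources. The construction for $r=\infty$ is Mhaskar's \cite{Mh}. Replacing ridge profiles by splines follows \cite{MM,Pet}. Linearizing a Lipschitz map by averaging goes back to Lindenstrauss \cite{Lin}. Annihilating finitely many frequencies by a function of mean one is a device of Tur\'an's power sum method \cite{Tur}. The geometry of the lower bound, in which thin slabs leak along their continuations, is reminiscent of Fefferman's counterexample for the ball multiplier \cite{Fef}.

Sections~\ref{sec:not} and~\ref{sec:order} fix the notation and define stability and order. Section~\ref{sec:upper} gives the construction. Section~\ref{sec:ineq} states the two inequalities, which are proved in the appendix. Section~\ref{sec:ai} applies them to approximate identities, and Section~\ref{sec:der} differentiates a stable method. The main theorem is assembled in Section~\ref{sec:rates}, and Section~\ref{sec:end} lists what remains open.

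\section{Notations}\label{sec:not}

Throughout, $n\ge2$, $\Omega=[-1,1]^n$, and $x=(y,t)$ with $y\in\R^{n-1}$ and $t\in\R$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\Ball(x,R)$ for a Euclidean ball. The norm $\|\cdot\|_p$ is that of $L^p(\Omega)$. Brackets $\ip{\cdot,\cdot}$ denote the integral of a product or the action of a distribution. The Fourier transform is normalized by $u(x)=\int\hat u(\xi)e^{ix\cdot\xi}d\xi$.

For $s=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$, the space $C^s$ consists of the functions whose derivatives up to order $m$ are bounded and $\alpha$-H\"older. Its unit ball on $\Omega$ is $\U^s$; thus $\U^1$ is a Lipschitz class. The networks of width $N$ form the set
\[
\Sigma_N(\sigma)=\Big\{\sum_{j=1}^Nc_j\sigma(w_j\cdot x+b_j):\ c_j,b_j\in\R,\ w_j\in\R^n\Big\}.
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $n,s,\sigma$ and on fixed auxiliary functions and exponents. They do not depend on the network or on the parameters $N,L,K,\lambda,\delta$, unless we say so.

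\section{Stable methods and the order of an activation function}\label{sec:order}

\begin{definition}[Stable method]
A method of width $N$ is any map $\M:\U^s\to\Sigma_N(\sigma)$. It is $L$-stable if
\[
\|\M f-\M f'\|_\infty\le L\|f-f'\|_\infty\qquad\text{for all }f,f'\in\U^s.
\]
We set $e_N(\sigma,s,L)=\inf_\M\sup_{f\in\U^s}\|f-\M f\|_\infty$, where $\M$ ranges over the $L$-stable methods of width $N$.
\end{definition}

Only the function computed by the network has to be stable. The weights may depend on $f$ in any way, even discontinuously.

\begin{definition}[Order]
An activation function is admissible if it is locally Lipschitz, infinitely differentiable outside a finite set, and not a polynomial. If it is piecewise polynomial, let $D$ be the largest degree of a piece and $q$ the largest degree of the difference of two adjacent pieces; its order is then $r=q+1$. Otherwise its order is $r=\infty$, and $1/r=0$.
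\end{definition}

Continuity gives $r\ge2$. ReLU, leaky ReLU and hard tanh have order $2$, hard swish has order $3$, and the rectified power $v_+^q$ has order $q+1$. Sigmoid, tanh, arctangent, softplus, ELU, GELU, SiLU and Mish have order $\infty$.

Suppose $r<\infty$. For a finite family $\HH$ of hyperplanes, let
\[
V(\HH)=\Big\{p+\sum_{H\in\HH}p_H\one_{H^+}:\ \deg p\le D,\ \deg p_H\le q\Big\},
\]
where $p$ and $p_H$ are polynomials on $\R^n$ and $H^+$ is one side of $H$. Functions that agree almost everywhere are identified. Since $q\le D$, the choice of sides does not matter.

\begin{lemma}\label{lem:red}
Let $r<\infty$. Then: i) every element of $\Sigma_N(\sigma)$ lies in some $V(\HH)$ with $\#\HH\lesssim N$; and ii) on any bounded interval, $v_+^q$ is a combination of at most $2D+2$ neurons with activation $\sigma$.
\end{lemma}

\begin{proof}
For i), each breakpoint of each neuron contributes at most one hyperplane. For ii), take distinct small $\varepsilon_0,\dots,\varepsilon_D>0$. Choose $c_i$ such that $\sum_ic_i\varepsilon_i^k$ is $1$ for $k=q$ and $0$ for all other $0\le k\le D$. If $b$ is a breakpoint at which the degree $q$ is attained, then
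\[
\sum_ic_i\sigma(b+\varepsilon_iv)=\alpha v^q+\alpha'v_+^q,\qquad\alpha'\neq0,
\]
on the given interval. If instead $b$ is interior to a piece and $\sigma^{(q)}(b)\ne0$, the same sum is a nonzero multiple of $v^q$.
\end{proof}

\section{A stable construction by quadrature}\label{sec:upper}

Assume first that $r<\infty$. By Lemma~\ref{lem:red} we may work with the neurons $(w\cdot x+b)_+^q$. We call a neuron predetermined if $w$ and $b$ do not depend on the target.

Fix an even $\omega\in C_c^\infty((-2,2)^n)$ equal to $1$ on $\Omega$. Write $\omega(\xi)-\omega(2\xi)=\sum_{i=1}^n\omega_i(\xi)$, where $\omega_i$ is real, even, smooth, and supported in $\{|\xi_i|\ge1/4,\ |\xi|_\infty\le2\}$. Let $F$ be continuous and supported in $[-2,2]^n$. Its {\em blocks at frequency $K\ge1$} are the functions $u$ with $\hat u(\xi)=\omega_i(\xi/K)\hat F(\xi)$. In this section $\|\cdot\|$ is the supremum norm on $\R^n$.

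\begin{lemma}[One block]\label{lem:block}
Let $u$ be a block at frequency $K$ and let $\lambda\ge1$. There are a network $g$ with $O(K^n\lambda)$ predetermined neurons and a smooth function $u^*$, both linear in $F$, such that for every integer $P\ge1$,
\[
\|u+u^*-g\|_\infty\lesssim K\lambda^{-r}\big(\|u\|+K^{-P}\|F\|\big),\qquad
\|u^*\|_{C^P([-2,2]^n)}\lesssim K^{-P}\|F\|.
\]
\end{lemma}

\begin{proof}
We may assume $i=n$. The kernel that defines $u$ is a Schwartz function at scale $1/K$. Hence, outside $[-3,3]^n$, each derivative of $u$ is $O(K^{-P}|x|^{-P}\|F\|)$ for every $P$.

Write $u(y,t)=\int\tilde u(y,\tau)e^{i\tau t}d\tau$, where only $K/4\le|\tau|\le2K$ contributes, and periodize:
\[
\Pi(y,\tau)=\sum_{k\in\Z^{n-1}}\tilde u\Big(y+\frac{4\pi K}{\tau}k,\tau\Big)
=\sum_{m\in\Z^{n-1}}\hat v_m(\tau)e^{i\tau m\cdot y/2K}.
\]
By Poisson summation, $\hat v_m(\tau)=(|\tau|/2K)^{n-1}\hat u(\tau m/2K,\tau)$. Thus $v_m$ is a real Schwartz function, and it vanishes unless $|m|_\infty\le16K$. The period is at least $2\pi$, so
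\begin{equation}\label{eq:Pi}
\sup_{y,\tau}|\Pi(y,\tau)|\lesssim\|u\|+K^{-P}\|F\|.
\end{equation}
Integrating against $e^{i\tau t}$ gives
\[
\sum_mv_m(t+m\cdot y/2K)=u+u^*,
\]
where $u^*$ collects the terms $k\ne0$. For $|y|_\infty\le2$ these terms involve $u$ only outside $[-3,3]^n$, which proves the bound on $u^*$.

Next apply the rectangle rule with step $h=1/(K\lambda)$ to the identity $v(b)=\frac1{q!}\int v^{(r)}(\beta)(b-\beta)_+^q\,d\beta$. With $\tau_l=\tau+2\pi l/h$, we obtain for $v=v_m$
\begin{equation}\label{eq:quad}
Q_hv(b):=\frac h{q!}\sum_{l\in\Z}v^{(r)}(lh)(b-lh)_+^q
=\sum_{l\in\Z}\int\Big(\frac\tau{\tau_l}\Big)^r\hat v(\tau)e^{i\tau_lb}d\tau .
\end{equation}
This is again Poisson summation, because the $l$th integral is the $r$-fold primitive of $v^{(r)}(b)e^{2\pi ilb/h}$ that vanishes at $-\infty$. The last series converges absolutely, since $r\ge2$ and $|\tau/\tau_l|\le1/(\lambda|l|)$ for $l\neq0$.

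Set $g=\sum_mQ_hv_m(t+m\cdot y/2K)$. Summing over $m$ first, we find
\[
g-u-u^*=\sum_{l\ne0}\int\Big(\frac\tau{\tau_l}\Big)^re^{i\tau_lt}\,\Pi\Big(\frac{\tau_l}\tau y,\tau\Big)d\tau ,
\]
and \eqref{eq:Pi} gives the error bound.

On $\Omega$ we have $|t+m\cdot y/2K|<8n$. Knots $lh>8n$ contribute nothing there. Knots $lh<-8n$ contribute a polynomial of degree at most $q$ in $b$, which is a combination of $r$ fixed neurons. Each of the $O(K^{n-1})$ directions therefore needs $O(K\lambda)$ neurons.
\end{proof}

\begin{lemma}[Smooth remainder]\label{lem:smooth}
Let $P=(n+2)r+n+1$. There is a linear map from $v\in C^P([-2,2]^n)$ to networks with $O(N)$ predetermined neurons whose error on $\Omega$ is $O(N^{-r}\|v\|_{C^P})$.
\end{lemma}

\begin{proof}
Multiply $v$ by a cutoff equal to $1$ on $\Omega$ and expand it in a Fourier series on $[-\pi,\pi]^n$. The coefficients are $O((1+|\xi|)^{-P}\|v\|_{C^P})$. Replace $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ by splines of degree $q$ in $\xi\cdot x$ with $\lfloor N(1+|\xi|)^{-n-1}\rfloor$ equal pieces, and by zero if this number is zero. By the Jackson estimate for splines, each error is $O(N^{-r}(1+|\xi|)^{(n+2)r})$. Summing over $\xi\in\Z^n$ gives both the error and the width.
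\end{proof}

\begin{theorem}\label{thm:upper}
Let $\sigma$ be admissible of order $r\le\infty$, and let $0<s<nr+1$. There is a constant $L_0$ and, for each $N$, a linear map $T_N:C(\Omega)\to\Sigma_N(\sigma)$ with predetermined neurons such that
\[
\|T_Nf\|_\infty\le L_0\|f\|_\infty,\qquad
\|f-T_Nf\|_\infty\lesssim N^{-s/(n+1/r)}\|f\|_{C^s}.
\]
The map uses only the values of $f$ at $N$ or fewer fixed points.
\end{theorem}

\begin{proof}
It suffices to use $O(N)$ neurons and samples, taking $T_N=0$ for small $N$. It also suffices to prove the two inequalities. Indeed, we may afterwards precompose with continuous piecewise polynomial interpolation on a uniform grid of $O(N)$ points. This operator is uniformly bounded on $C(\Omega)$ and has error $O(N^{-s/n})$ on $\U^s$.

Let $r<\infty$. Extend $f$ linearly, by higher order reflection and a cutoff, to a function $F$ supported in $[-2,2]^n$ with $\|F\|\lesssim\|f\|_\infty$ and $\|F\|_{C^s}\lesssim\|f\|_{C^s}$. Define $F_j$ by $\hat F_j=\omega(2^{-j}\cdot)\hat F$. Let $J$ be the largest integer with $2^{J(nr+1)}\le N^r$, and put
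\[
\epsilon=\frac{nr+1-s}{2r}\in(0,n),\qquad\lambda_j=N2^{-jn}2^{-\epsilon(J-j)}\ge1\quad(1\le j\le J).
\]
Then $\sum_j2^{jn}\lambda_j\lesssim N$ and $2^j\lambda_j^{-r}\le2^{-(s+\epsilon r)(J-j)}$.

The function $F_J$ is the sum of $F_0$ and the blocks $u_{j,i}$ at frequencies $2^j$, $1\le j\le J$. Apply Lemma~\ref{lem:block} to $u_{j,i}$ with $\lambda=\lambda_j$, and apply Lemma~\ref{lem:smooth} to $F_0-\sum u_{j,i}^*$. The sum $T_Nf$ of these networks has $O(N)$ neurons and satisfies
\[
\|F_J-T_Nf\|_\infty\lesssim N^{-r}\|F\|+\sum_{j,i}2^{-(s+\epsilon r)(J-j)}\big(\|u_{j,i}\|+2^{-js}\|F\|\big).
\]
The bounds $\|F_J\|,\|u_{j,i}\|\lesssim\|F\|$ give stability. The standard bounds $\|u_{j,i}\|\lesssim2^{-js}\|F\|_{C^s}$ and $\|F-F_J\|\lesssim2^{-Js}\|F\|_{C^s}$ give the error $O(2^{-Js}\|f\|_{C^s})$, as required.

For $r=\infty$ we recall the argument of \cite{Mh}. After the substitution $x_i=\cos\theta_i$, tensor de la Vall\'ee Poussin means give uniformly bounded linear maps into the polynomials of coordinate degree at most $K$, with error $O(K^{-s})$ on $\U^s$. There is an interval on which $\sigma$ is smooth and not a polynomial. On a subinterval $\sigma^{(nK)}$ has no zero, so by Rolle's theorem there is a point $b$ with $\sigma^{(k)}(b)\ne0$ for all $k\le nK$. Now
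\[
\partial_w^\alpha\sigma(w\cdot x+b)|_{w=0}=\sigma^{(|\alpha|)}(b)\,x^\alpha .
\]
Replacing these derivatives by forward differences of step $h$ uses only the $(K+1)^n$ neurons $\sigma(hk\cdot x+b)$, $k\in\{0,\dots,K\}^n$. For small $h$ this changes the map by at most $K^{-s}$ in operator norm. Take $K\asymp N^{1/n}$.
\end{proof}

\section{Piecewise polynomial networks are hard to localize}\label{sec:ineq}

In this section and the next, $r<\infty$. The weights of a network may be huge and may nearly cancel, so neurons cannot be estimated one at a time. The following two inequalities depend only on counts of hyperplanes. Both are proved in \ref{app}.

\begin{lemma}[Polynomial extension]\label{lem:ext}
There are $c=c(n)\in(0,1)$ and an integer $B=B(n,q,D)\ge1$ with the following property. If $\#\HH\le N$, $N\ge1$, and $g\in V(\HH)$, then some $\tilde g\in V(\HH)$ agrees with $g$ on $c\Omega$ and satisfies
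\[
\|\tilde g\|_{L^2(\Ball(0,R))}\lesssim(NR)^B\|g\|_2\qquad\text{for all }R\ge1.
\]
\end{lemma}

We call $z=(a,b)\in\R^{n-1}\times\R$ a {\em node} of $\HH$ if the hyperplane $t=a\cdot y+b$ belongs to $\HH$. Vertical hyperplanes have no node. The next lemma says that an oscillation across a horizontal slab remains visible in every other part of the slab, unless many hyperplanes are nearly horizontal.

\begin{lemma}[Leakage]\label{lem:leak}
Let $Z\subset\R^{n-1}$ be a ball and $A\ge1$ an integer. There is an integer $M>n$ with the following property. Let $\beta\in C_c^\infty(\R^{n-1})$, and let $\psi$ be the $M$th derivative of a function in $C_c^\infty(\R)$. If the nodes of $\HH$ satisfy $\sum_z(1+|z|)^{-n-1}\le\lambda$ with $\lambda>0$, then every $g\in V(\HH)$ satisfies
\[
\Big|\int_{\R^n}g(y,t)\beta(y)\psi(t)\,dx\Big|\lesssim\lambda^r\int_{Z\times\R}|g(y,t)|(1+|t|)^{-A}dx .
\]
The constant does not depend on $\HH$, $g$ or $\lambda$.
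\end{lemma}

\section{The cost of an approximate identity with one hidden layer}\label{sec:ai}

We first fix test functions that detect a bell. Take $c$ and $B$ from Lemma~\ref{lem:ext}. Let $Z=\Ball(\frac c2e_1,\frac c8)\subset\R^{n-1}$ and $A=(n+1)(B+1)$, and take $M$ from Lemma~\ref{lem:leak}. Choose:
\begin{itemize}
\item $\beta\in C_c^\infty(\Ball(0,c/8))$, equal to $1$ on $\Ball(0,c/10)$;
\item $\psi$, the $M$th derivative of a function in $C_c^\infty(-1,1)$, equal to $1$ near $0$;
\item a smooth probability density $\chi$ supported in the unit ball of $\R^{n-1}$.
\end{itemize}
The average of ridge functions
\[
\Psi(y,t)=\int\chi(a)\psi(t-a\cdot y)\,da
\]
equals $1$ near the origin and vanishes for $|t|>1+|y|$. Integrating by parts in $a$ shows that it is $O(|y|^{-M})$. Hence $\Psi\in L^1(\R^n)$.

Fix a smooth bell $0\le\varphi\le1$ with $\varphi(0)=1$, supported in $\Ball(0,1/2)\cap\{\Psi=1\}$. For $0<\delta\le c/32$, let $x_i=(y_i,t_i)$, $i\in I$, be the points of $\delta\Z^n\cap\Ball(0,c/16)$. Put
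\[
\varphi_i(x)=\varphi\Big(\frac{x-x_i}\delta\Big),\qquad\Psi_i(x)=\beta(y)\Psi\Big(\frac{x-x_i}\delta\Big).
\]
All these functions are supported in $c\Omega$, the $\varphi_i$ have disjoint supports, and
\begin{equation}\label{eq:bells}
\#I\asymp\delta^{-n},\qquad\|\Psi_i\|_1\lesssim\delta^n,\qquad\sum_{i\in I}\ip{\varphi_i,\Psi_i}\asymp1 .
\end{equation}

\begin{theorem}\label{thm:ai}
Let $1\le N\le\delta^{-n-1}$ and $\#\HH\le N$. If the functions $g_i\in V(\HH)$ satisfy $\sum_{i\in I}|g_i|\le L$ almost everywhere on $\Omega$, then
\[
\sum_{i\in I}|\ip{g_i,\Psi_i}|\lesssim L\,\big(N^r\delta^{nr+1}\big)^{1/(r+1)} .
\]
\end{theorem}

\begin{proof}
For $z=(a,b)$ define
\begin{gather*}
\psi_z(x)=\beta(y)\psi\Big(\frac{t-a\cdot y-b}\delta\Big),\qquad
W_z(x)=\Big(1+\frac{|t-a\cdot y-b|}\delta\Big)^{-A},\\
\Lambda(z)=\sum_{z'\text{ node}}\Big(1+\frac{|z'-z|}\delta\Big)^{-n-1}.
\end{gather*}
Then $\int_{\R^n}\Lambda\lesssim N\delta^n$, and
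\[
\Psi_i=\int\chi(a)\psi_{z_i(a)}\,da,\qquad z_i(a)=(a,t_i-a\cdot y_i).
\]
Only $|a|\le1$ and $|b|\le c/8$ occur here, so $\psi_{z_i(a)}$ is supported in $c\Omega$. Fix $\lambda>0$. We call $(i,a)$ crowded if $\Lambda(z_i(a))>\lambda$, and sparse otherwise. We estimate the two corresponding parts of $\sum_i\int\chi(a)|\ip{g_i,\psi_{z_i(a)}}|\,da$.

{\em Crowded pairs.} If $\psi_{z_i(a)}(x)\ne0$, then $z_i(a)$ is within $\delta$ of $(a,t-a\cdot y)$. Hence $\Lambda(z_i(a))\le2^{n+1}\Lambda(a,t-a\cdot y)$. The crowded part is therefore at most a constant times
\[
\frac1\lambda\int_\Omega\int\Lambda(a,t-a\cdot y)\sum_i|g_i(x)|\,da\,dx\lesssim\frac{LN\delta^n}\lambda .
\]

{\em Sparse pairs.} Let $z=z_i(a)=(a,b)$, and let $\tilde g_i$ be given by Lemma~\ref{lem:ext}. In the coordinates $(y,(t-a\cdot y-b)/\delta)$, a node $z'$ becomes $(z'-z)/\delta$. Lemma~\ref{lem:leak} in these coordinates gives
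\[
|\ip{g_i,\psi_z}|=|\ip{\tilde g_i,\psi_z}|\lesssim\lambda^r\int_{Z\times\R}|\tilde g_i|W_z\,dx .
\]
If $y\in Z$ and $|t|>c$, then $|t-a\cdot y-b|\ge|t|/4$. Splitting dyadically in $t$ and using Lemma~\ref{lem:ext}, we see that this region contributes $O(\delta^AN^BL)=O(\delta^{n+1}L)$ to the integral.

On $Z\times[-c,c]$ we have $\tilde g_i=g_i$. There $|y-y_i|\ge c/4$, so
\[
\int\chi(a)W_{z_i(a)}(x)\,da=\int\chi(a)\Big(1+\frac{|t-t_i-a\cdot(y-y_i)|}\delta\Big)^{-A}da\lesssim\delta .
\]
The sparse part is thus at most a constant times
\[
\lambda^r\Big(\delta\sum_i\|g_i\|_1+\#I\,\delta^{n+1}L\Big)\lesssim L\lambda^r\delta .
\]
The choice $\lambda^{r+1}=N\delta^{n-1}$ balances the two parts and ends the proof.
\end{proof}

\begin{remark}
Suppose that $L=O(1)$ and that $\sum_i\|g_i-\varphi_i\|_1$ is below a small constant. Then \eqref{eq:bells} and Theorem~\ref{thm:ai} force $N\gtrsim\delta^{-n-1/r}$. One hidden layer therefore spends at least $\delta^{-1/r}$ neurons per bell, up to a constant, even if all bells share their neurons. The composed bells of \cite{BT} need only $O(1)$ neurons each.
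\end{remark}

\section{Stable methods generate approximate identities}\label{sec:der}

We keep $x_i$ and $\varphi_i$ as above. If $r=\infty$, we define them in the same way without the condition involving $\Psi$. Let $Q=[-1,1]^I$, and choose $\gamma\asymp\delta^s$ so that
\[
f_u=\gamma\sum_{i\in I}u_i\varphi_i\in\U^s\qquad\text{for all }u\in Q.
\]
For an $L$-stable method $\M$ of width $N$, put $G(u)=\M f_u/\gamma$. Then
\begin{equation}\label{eq:lip}
\|G(u)-G(u')\|_\infty\le L|u-u'|_\infty .
\end{equation}
This is the only consequence of stability that we use. Although the hyperplanes of $G(u)$ move with $u$, all partial derivatives at a typical point lie in a single space $V(\HH)$.

\begin{lemma}\label{lem:tangent}
Let $r<\infty$. For almost every $u\in Q$, the map $G:Q\to L^2(\Omega)$ is differentiable at $u$, and there is a family $\HH$ with $\#\HH\lesssim N$ such that
\[
\partial_iG(u)\in V(\HH)|_\Omega\quad(i\in I),\qquad\sum_i|\partial_iG(u)|\le L\quad\text{a.e. on }\Omega .
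\]
\end{lemma}

\begin{proof}
Differentiability almost everywhere is Rademacher's theorem for maps into a Hilbert space \cite{BL}. By \eqref{eq:lip}, the derivative along each vector in $\{-1,1\}^I$ is bounded by $L$ almost everywhere. This gives the second assertion.

Write a network $g$ as in Lemma~\ref{lem:red}, with distinct hyperplanes. Let $\HH(g)$ consist of those $H$ that meet the interior of $\Omega$ and have $p_H\ne0$. Then $g\in V(\HH(g))$ on $\Omega$. Moreover, $g$ is not a polynomial near a generic point of any $H\in\HH(g)$, so $\HH(g)$ depends only on the function $g$.

Suppose that networks $g_j$ converge in $L^2(\Omega)$ to a network $g$, and that $\#\HH(g_j)=m$. Along a subsequence the $m$ hyperplanes converge. Away from the limit hyperplanes, $g$ is locally a polynomial. Hence every member of $\HH(g)$ is one of the limits. It follows that $m(u)=\#\HH(G(u))$ is lower semicontinuous, and thus measurable. It also follows that, if $\#\HH(g)=m$, the limits are exactly the members of $\HH(g)$.

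Almost every $u$ is a point of differentiability and a density point of the set $\{u':m(u')=m(u)\}$. Fix such a $u$, and put $\HH=\HH(G(u))$. For each $i$, this set contains points $u^j=u+h_je_i+o(h_j)$ with $h_j\downarrow0$. Then
\[
d_j=\frac{G(u^j)-G(u)}{h_j}\longrightarrow\partial_iG(u)\quad\text{in }L^2(\Omega),
\]
and along a subsequence the hyperplanes of $G(u^j)$ converge to those of $\HH$.

Let $E\subset\Omega$ be compact and disjoint from the hyperplanes of $\HH$. For large $j$, each hyperplane of $G(u^j)$ splits $E$ exactly as its limit does. Thus $d_j|_E\in V(\HH)|_E$. This space has finite dimension, so it also contains $\partial_iG(u)|_E$. Once $E$ contains a ball in every cell that $\HH$ cuts from $\Omega$, an element of $V(\HH)|_\Omega$ is determined by its restriction to $E$. Exhausting the cells by such sets gives $\partial_iG(u)\in V(\HH)|_\Omega$.
\end{proof}

Accuracy forces these derivatives to resemble the bells $\varphi_i$ on average. Let $\bar e$ be the mean of $\|f_u-\M f_u\|_\infty$ with respect to normalized surface measure on $\partial Q$.

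\begin{lemma}\label{lem:trace}
For any bounded linear functionals $\ell_i$ on $C(\Omega)$,
\[
\frac1{|Q|}\int_Q\sum_i\partial_i\big[\ell_i(G(u))\big]du\ \ge\ \sum_i\ell_i(\varphi_i)-\#I\,\max_i\|\ell_i\|\,\frac{\bar e}\gamma .
\]
\end{lemma}

\begin{proof}
The function $h_i(u)=\ell_i(\M f_u-f_u)/\gamma$ is Lipschitz, and $\partial_ih_i=\partial_i[\ell_i(G)]-\ell_i(\varphi_i)$. The mean of $\partial_ih_i$ over $Q$ is half the difference of the means of $h_i$ over the faces $u_i=\pm1$. Bound $|h_i|$ by $\|\ell_i\|\,\|f_u-\M f_u\|_\infty/\gamma$ and sum over the $2\#I$ faces.
\end{proof}

\section{Stable universality with optimal rates}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $s>0$, and let $\sigma$ be admissible of order $r\le\infty$.
\begin{enumerate}
\item[i)] For all $N,L\ge1$ there is a probability measure $\mu$ on $\U^s$ such that every $L$-stable method of width $N$ satisfies
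\[
\int\|f-\M f\|_\infty\,d\mu(f)\gtrsim\big(L^{1+1/r}N\big)^{-s/(n+1/r)} .
\]
\item[ii)] Every linear map from $C^s(\Omega)$ into $\Sigma_N(\sigma)$, stable or not, has worst-case error $\gtrsim N^{-s/(n+1/r)}$ on $\U^s$.
\item[iii)] If $s<nr+1$, then for each fixed $L\ge\max\{1,L_0\}$, with constants that may depend on $L$,
\[
e_N(\sigma,s,L)\asymp N^{-s/(n+1/r)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For i), set $\delta=\varepsilon(L^{1+1/r}N)^{-1/(n+1/r)}$, where $\varepsilon>0$ is a small constant. Let $\mu$ be the law of $f_u$ for $u$ uniform on $\partial Q$. We must show that $\bar e\gtrsim\gamma$.

Suppose $r<\infty$. For small $\varepsilon$, the $O(N)$ hyperplanes in Lemma~\ref{lem:tangent} number at most $\delta^{-n-1}$. Theorem~\ref{thm:ai} then gives, for almost every $u$,
\[
\sum_i\ip{\partial_iG(u),\Psi_i}\lesssim L\big(N^r\delta^{nr+1}\big)^{1/(r+1)}=\varepsilon^{(nr+1)/(r+1)} .
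\]
Lemma~\ref{lem:trace} with $\ell_i=\ip{\cdot,\Psi_i}$, together with \eqref{eq:bells}, yields
\[
1\lesssim\varepsilon^{(nr+1)/(r+1)}+\bar e/\gamma .
\]
For small $\varepsilon$ this is the claim.

Suppose $r=\infty$, and consider the map $u\mapsto(G(u)(x_i))_{i\in I}$. Its range lies in a locally Lipschitz image of $\R^{(n+2)N}$. If its Jacobian has rank $k$ at some point, then by Brouwer's theorem a projection of the range to $\R^k$ has an interior point. Hence $k\le(n+2)N$. By \eqref{eq:lip}, all eigenvalues of the Jacobian have modulus at most $L$, so its trace is at most $(n+2)NL$. Lemma~\ref{lem:trace} with $\ell_i(g)=g(x_i)$ gives
\[
\#I\,(1-\bar e/\gamma)\le(n+2)NL .
\]
Since $\#I\asymp\varepsilon^{-n}NL$, we obtain $\bar e\ge\gamma/2$ for small $\varepsilon$.

For ii), choose $\delta$ and $\gamma$ as above with $L=2$. If the worst-case error exceeds $\gamma$, we are done. Otherwise $\|G(u)\|_\infty\le2$ on $Q$. By linearity \eqref{eq:lip} then holds with $L=2$, and the proof of i) applies.

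Finally, iii) combines i) with Theorem~\ref{thm:upper}.
\end{proof}

For Lipschitz targets, the width needed to reach accuracy $\varepsilon$ stably therefore has the following exact order.
\begin{center}
\begin{tabular}{lc}
\hline
Activation function & Width\\
\hline
ReLU, leaky ReLU, hard tanh & $\varepsilon^{-n-1/2}$\\
Hard swish & $\varepsilon^{-n-1/3}$\\
Rectified power of degree $q\ge1$ & $\varepsilon^{-n-1/(q+1)}$\\
Sigmoid, tanh, softplus, ELU, GELU, SiLU, Mish & $\varepsilon^{-n}$\\
\hline
\end{tabular}
\end{center}

\begin{remark}[Rate-optimal methods are unstable]
For rectified powers, the error $O(N^{-s/n})$ is achievable when $s<(n+2q+1)/2$ \cite{YZ}. By part i), every method that achieves it has $L\gtrsim N^{1/(n(r+1))}$. For ReLU this is $L\gtrsim N^{1/(3n)}$. In particular, no encoder and decoder with bounded Lipschitz constants, in the sense of \cite{CDPW}, can reach that rate with outputs in $\Sigma_N(\mathrm{ReLU})$. There is no such conflict in $L^2$, where orthogonal projection onto the spaces of \cite{Pet,LMX} is stable and rate-optimal.
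\end{remark}

\begin{remark}[Randomization]
The measure $\mu$ does not depend on the method. By Fubini's theorem, part i) also bounds the worst-case expected error of any measurable randomized method whose realizations are $L$-stable. The order $N^{-1/2}$, stated in \cite{BT} for a Monte Carlo construction with Lipschitz targets, is thus beyond every stable method when $n\ge3$. For ReLU this is so already when $n=2$.
\end{remark}

\begin{remark}[Depth]
Piecewise linear interpolation on a uniform simplicial mesh is $1$-stable and has error $O(N^{-s/n})$ for $s\le2$. It is realized by a ReLU network with $O(N)$ neurons and depth depending only on $n$ \cite{HLXZ}. The half dimension lost by ReLU can therefore be recovered either by depth or by a smooth activation function.
\end{remark}

\section{Conclusions}\label{sec:end}

The best stable method with one hidden layer converges at the rate $N^{-s/(n+1/r)}$. An explicit quadrature with predetermined hidden weights attains this rate. Training cannot improve on it, because the derivative of an accurate stable method is itself an approximate identity built from one hidden layer. The result also gives a precise sense in which smooth activation functions are better than piecewise polynomial ones.

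Some questions remain. We do not know whether the dependence on $L$ in Theorem~\ref{thm:main} is sharp when $L$ grows with $N$, or whether a merely continuous method can reach $N^{-s/n}$ with ReLU. We have not treated the upper bound for $s\ge nr+1$, where the exponent reaches the saturation order $r$ of splines. Finally, our notion of stability concerns functions rather than weights, and the construction for $r=\infty$ uses large output weights.

\appendix

\section{Proofs of the results in Section~\ref{sec:ineq}}\label{app}

Both proofs use the following two tools.

\begin{lemma}\label{lem:cut}
Let $\Theta\subset\R$ have at most $k$ points, $k\ge1$. There is a smooth $2\pi$-periodic function $U(\theta)=\sum_lU_le^{il\theta}$ that vanishes near $\Theta$ and satisfies $U_0=1$ and $\sup|U^{(j)}|\le C_jk^j$ for all $j\ge0$. In particular, $|U_l|\le C_j(k/|l|)^j$ for $l\neq0$.
\end{lemma}

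\begin{proof}
The points at distance at least $1/k$ from $\Theta+2\pi\Z$ have measure at least $2\pi-2$ in each period. Mollify their indicator with a kernel supported in $[-1/(2k),1/(2k)]$, and divide by the mean.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $g=\sum p_z\one_{\{t>a\cdot y+b\}}$ be a finite sum over nodes $z=(a,b)$, with $\deg p_z\le q$. There is a distribution $\nu$ in the variables $(a,b)$, of order at most $q$ and supported on the nodes, such that
\[
\ip{\partial_t^rg(y,\cdot),\zeta}=\ip{\nu,\zeta(a\cdot y+b)}\qquad\text{for all }y\in\R^{n-1},\ \zeta\in C^\infty(\R).
\]
\end{lemma}

\begin{proof}
Each term of $g$ is a combination of the functions $y^\alpha(t-a\cdot y-b)_+^k$ with $|\alpha|+k\le q$. For such a function the left side is a constant multiple of
\[
y^\alpha\zeta^{(q-k)}(a\cdot y+b)=\partial_a^\alpha\partial_b^{q-k-|\alpha|}\big[\zeta(a\cdot y+b)\big].\qedhere
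\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
{\em Step 1: reduction to hyperplanes that cross one tube.} Fix a simplex with vertices in the interior of $\Omega$ that contains $0$ in its interior. Every sufficiently small perturbation of it contains a fixed cube $c\Omega$. The $2\varrho$-neighborhoods of $N$ hyperplanes cover a volume $O(N\varrho)$ of $\Omega$. So, with $\varrho\asymp1/N$ small enough, we can choose perturbed vertices $v_0,\dots,v_n$ such that the balls $\Ball(v_i,2\varrho)\subset\Omega$ meet no hyperplane of $\HH$.

Write $g=p+\sum p_H\one_{H^+}$, with sides chosen so that $v_0\notin H^+$. Then $g=p$ on $\Ball(v_0,2\varrho)$, and hence $\|p\|_{L^2(\Ball(0,R))}\lesssim(NR)^{D+n/2}\|g\|_2$. For $1\le i\le n$, let $g_i$ be the sum of the terms for which $v_i$ is the first vertex in $H^+$. Put $\tilde g=p+g_1+\dots+g_n$. The omitted terms vanish on the simplex, so $\tilde g=g$ on $c\Omega$.

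Let $E_i$ be the convex hull of $\Ball(v_0,2\varrho)\cup\Ball(v_i,2\varrho)$. A term with $v_i\notin H^+$ vanishes on $E_i$, so $g=p+g_1+\dots+g_i$ there. By induction on $i$, it suffices to prove
\begin{equation}\label{eq:tube}
\|g_i\|_{L^2(\Ball(v_0,R))}\lesssim(NR)^{B'}\|g_i\|_{L^2(E_i)}\qquad(R\ge1)
\end{equation}
for some $B'=B'(n,q)$.

{\em Step 2: passage to the Fourier transform.} Choose Euclidean coordinates with $v_0=0$ and $v_i=(0,\ell)$, where $\ell\asymp1$. Each hyperplane of $g_i$ separates the two balls. It is therefore a graph $t=a\cdot y+b$, with $H^+$ above it, and $\varrho<a\cdot y+b<\ell-\varrho$ for $|y|\le\varrho$. In particular $|a|\lesssim N$ and $|b|\lesssim1$.

Take $\nu$ from Lemma~\ref{lem:dual} for $g_i$, and put $F(\eta,\tau)=\ip{\nu,e^{-i(a\cdot\eta+b\tau)}}$. Define
\[
J(R)^2=\int_{|y|\le R}\int_\R\frac{|F(\tau y,\tau)|^2}{(1+\tau^2)^r}\,d\tau\,dy
\asymp\int_{|y|\le R}\|\partial_t^rg_i(y,\cdot)\|_{H^{-r}(\R)}^2\,dy .
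\]
For $|y|\le\varrho$, the distribution $\partial_t^rg_i(y,\cdot)$ is supported in $(\varrho,\ell-\varrho)$. Multiplying test functions by a cutoff supported in $(0,\ell)$ and integrating by parts gives
\begin{equation}\label{eq:J1}
J(\varrho)\lesssim N^r\|g_i\|_{L^2(E_i)} .
\end{equation}
For $|y|\le R$, the function $g_i(y,\cdot)$ vanishes for $t<-CNR$. Given $\zeta\in C_c^\infty(-R,R)$, take its $r$-fold primitive that vanishes for $t>R$, and cut it off to the left of $-CNR-1$. The result has $H^r$ norm $O((NR)^r\|\zeta\|_{L^2(\R)})$. By duality,
\begin{equation}\label{eq:J2}
\|g_i\|_{L^2(\Ball(0,R))}\lesssim(NR)^rJ(R).
\end{equation}

{\em Step 3: extrapolation.} Let $T=2R/\varrho\ge2$. For fixed $\tau$, apply Lemma~\ref{lem:cut} to the points $-T\tau b$, where $(a,b)$ ranges over the nodes. Then $\ip{\nu,e^{-i\tau(a\cdot y+b)}U(-T\tau b)}=0$. Expanding $U$ gives
\[
|F(\tau y,\tau)|\le C_j\sum_{l\ne0}\Big(\frac N{|l|}\Big)^j|F(\tau_ly_l,\tau_l)|,\qquad\tau_l=(1+lT)\tau,\quad y_l=\frac y{1+lT}.
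\]
If $|y|\le R$, then $|y_l|\le\varrho$. Minkowski's inequality and a change of variables yield
\[
J(R)\le C_j\sum_{l\ne0}\Big(\frac N{|l|}\Big)^j|1+lT|^{r+n/2-1}J(\varrho).
\]
Take $j=r+n+1$. Since $T\asymp NR$, this bound together with \eqref{eq:J1} and \eqref{eq:J2} proves \eqref{eq:tube}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Let $X=\int_{Z\times\R}|g|(1+|t|)^{-A}dx$, which we may assume finite. Write $g=g_0+g_1$, where $g_1$ is as in Lemma~\ref{lem:dual}, with distribution $\nu$. The part $g_0$ is a polynomial of degree at most $D$ on each vertical line.

Let $\Gamma$ be a Schwartz function with compact support in $y$, and define its Radon transform by $\mathcal R\Gamma(a,b)=\int\Gamma(y,a\cdot y+b)\,dy$. If the moments of $\partial_t^r\Gamma(y,\cdot)$ vanish up to order $D$ for all $y$, then Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:radon}
\ip{\nu,\mathcal R\Gamma}=(-1)^r\int g\,\partial_t^r\Gamma\,dx .
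\end{equation}

{\em Step 1: a weak norm of $\nu$.} Fix a real $\phi\in C_c^\infty((-1,1)^n)$ with $\sum_{k\in\Z^n}\phi(z-k)^2=1$. For $k,j\in\Z^n$ put
\[
e_{k,j}(z)=\phi(z-k)e^{i\pi j\cdot z},\qquad\rho=\rho(k,j)=1+|k|+|j| .
\]
Let $m=n+A+(n+2)r$ and $m'=m+n+1$, and define
\[
S=\sup_{k,j}\rho^{-m}|\ip{\nu,e_{k,j}}| .
\]
This is finite, because $\nu$ has finite support and order at most $q\le m$. For a smooth $\Phi$, expand each $\Phi\,\phi(\cdot-k)$ in a Fourier series on $k+[-1,1]^n$. This gives
\begin{equation}\label{eq:atoms}
|\ip{\nu,\Phi}|\lesssim S\,[\Phi],\qquad[\Phi]:=\max_{|\alpha|\le m'}\sup_z(1+|z|)^{m'}|\partial^\alpha\Phi(z)| .
\end{equation}
Steps 2 to 4 prove that $S\lesssim\lambda^rX$.

{\em Step 2: moving an atom to high frequency.} Fix $k$ and $j$. Let $\lambda'$ be the number of nodes in $k+(-1,1)^n$, so that $\lambda'\lesssim\lambda\rho^{n+1}$. We may assume $\lambda'\ge1$, since otherwise $\ip{\nu,e_{k,j}}=0$.

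Let $Z'$ be the ball concentric with $Z$ of half its radius, and let $y_0\in Z'$. Put $T=T_0\rho$, where $T_0$ is a large constant chosen below. Apply Lemma~\ref{lem:cut} to the values of $T(a\cdot y_0+b)$ at those $\lambda'$ nodes. Then
\[
\ip{\nu,e_{k,j}}=\ip{\nu,\Phi},\qquad\Phi(a,b)=e_{k,j}(a,b)\big[1-U(T(a\cdot y_0+b))\big].
\]
Write $\Phi(z)=\int\check\Phi(\xi)e^{-iz\cdot\xi}d\xi$ with $\xi=(\eta,\tau)$. Since $U_0=1$,
\[
\check\Phi(\xi)=-\sum_{l\ne0}U_le^{ik\cdot\xi_l}\check\phi(\xi_l),\qquad\xi_l=\xi+\pi j+lT(y_0,1).
\]
Fix $\beta_1\in C_c^\infty(Z)$ equal to $1$ near the closure of $Z'$. Fix a smooth $\chi_1$ equal to $0$ for $|\tau|\le1$ and to $1$ for $|\tau|\ge2$. The multiplier $\kappa(\eta,\tau)=\beta_1(\eta/\tau)\chi_1(\tau)$ has bounded derivatives of all orders. Define
\[
\Gamma(y,t)=\beta_1(y)\int\chi_1(\tau)\check\Phi(\tau y,\tau)|\tau|^{n-1}e^{-i\tau t}d\tau .
\]
All its moments in $t$ vanish. The substitution $\eta=\tau y$ shows that
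\[
\mathcal R\Gamma(z)=\int\kappa(\xi)\check\Phi(\xi)e^{-iz\cdot\xi}d\xi .
\]

{\em Step 3: the remainder $\Phi-\mathcal R\Gamma$.} There is a constant $c'>0$ such that, for $l\ne0$ and large $T_0$, $\kappa=1$ on the ball $\Ball(-lT(y_0,1),2c'|l|T)$. For large $T_0$ we also have $\pi|j|\le c'T$. On the support of $1-\kappa$, therefore,
\[
|\xi_l|\ge c'|l|T,\qquad1+|\xi|+|k|\lesssim|\xi_l| .
\]
Now $\check\phi$ is a Schwartz function and $|U_l|\lesssim1$. Hence each Schwartz seminorm of $(1-\kappa)\check\Phi$ is $O(\sum_{l\ne0}(|l|T)^{-2})=O(T_0^{-2})$, uniformly in $k,j,y_0$ and $\HH$. It follows that $[\Phi-\mathcal R\Gamma]\lesssim T_0^{-2}$. By \eqref{eq:radon} and \eqref{eq:atoms}, we can fix $T_0$ so that
\begin{equation}\label{eq:absorb}
|\ip{\nu,e_{k,j}}|\le\frac S2+\int_{Z\times\R}|g|\,|\partial_t^r\Gamma|\,dx .
\end{equation}

{\em Step 4: the size of $\partial_t^r\Gamma$.} Let
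\[
\vartheta(v)=(2\pi)^{-n}\int\big(\chi_1(\tau)-\chi_1(\tau/2)\big)(-i\tau)^r|\tau|^{n-1}e^{i\tau v}d\tau .
\]
Its spectrum is compact and avoids $0$, so $\vartheta$ has Schwartz primitives of every order. A dyadic decomposition in $\tau$ and the substitution $b'=a\cdot y_0+b$ give
\[
\partial_t^r\Gamma=\beta_1(y)\sum_{\mu=1,2,4,\dots}\mu^{r+n-1}I_\mu ,
\]
where
\[
I_\mu=\iint e_{k,j}(a,b'-a\cdot y_0)\,[1-U(Tb')]\,\mu\,\vartheta\big(\mu(a\cdot(y-y_0)+b'-t)\big)\,da\,db' .
\]
We may integrate by parts $n$ times in $a$ along $y-y_0$. Since $U(Tb')$ does not depend on $a$, this gains a factor $O((\rho/(\mu|y-y_0|))^n)$. Independently, we may integrate by parts $r+1$ times in $b'$, which gains $O((\lambda'T/\mu)^{r+1})$.

In the integral, $a$ ranges over a cube of side $2$, and $|a\cdot(y-y_0)+b'|\lesssim\rho$ for $y\in Z$. The decay of $\vartheta$ and its primitives therefore supplies a factor $O(\rho^A(1+|t|)^{-A})$. Altogether,
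\[
|I_\mu|\lesssim\rho^{n+A}\,(1+\mu|y-y_0|)^{-n}\min\{1,\lambda'T/\mu\}^{r+1}(1+|t|)^{-A}.
\]
Insert this bound in \eqref{eq:absorb} and average over $y_0\in Z'\subset\R^{n-1}$. The mean of $(1+\mu|y-y_0|)^{-n}$ is $O(\mu^{1-n})$, and
\[
\sum_\mu\mu^r\min\{1,\lambda'T/\mu\}^{r+1}\lesssim(\lambda'T)^r\lesssim\lambda^r\rho^{(n+2)r}.
\]
We obtain $|\ip{\nu,e_{k,j}}|\le S/2+C\lambda^r\rho^mX$. Divide by $\rho^m\ge1$ and take the supremum. Since $S$ is finite, $S\le2C\lambda^rX$.

{\em Step 5: conclusion.} Take $M=m'+r+D$ and write $\psi=\psi_0^{(M)}$ with $\psi_0\in C_c^\infty(\R)$. Let $\Gamma_0(y,t)=\beta(y)\psi_0^{(M-r)}(t)$. The function $\mathcal R\Gamma_0$ vanishes unless $|b|\lesssim1+|a|$. Integration by parts in $y$ along $a$ shows that it and each of its derivatives are $O((1+|a|)^{-m'})$. Thus $[\mathcal R\Gamma_0]<\infty$. By \eqref{eq:radon} and \eqref{eq:atoms},
\[
\Big|\int g\,\beta\psi\,dx\Big|=|\ip{\nu,\mathcal R\Gamma_0}|\lesssim S\lesssim\lambda^rX .\qedhere
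\]
\end{proof}

\end{document}
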